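\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\title{Optimal Compromises between Proportionality and\\ Egalitarianism in Claims Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Under the proportional rule, an agent's award is determined by her own claim, the estate, and one aggregate of the claims. For the Constrained Equal Awards (CEA) rule, no fixed number of continuous aggregates suffices. We determine how close to CEA a rule can come with $d$ of them. Populations are of any size, claims are at most $M$, and a floor $L\in(0,M)$ is affordable and guaranteed. We consider all rules that give larger claims weakly larger awards and weakly smaller recovery rates. With $d\ge2$ arbitrary continuous aggregates, the largest fraction of CEA's Lorenz curve that such a rule can guarantee is exactly
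\[
\frac{2}{1+(M/L)^{1/(2d-2)}}.
\]
It is attained by paying the floor and then $d-1$ geometrically spaced layers of claims in turn, each proportionally. For $d=2$ this is the P--CEA rule. On this domain, it is the only optimal rule satisfying continuity, anonymity, consistency, and composition down. Without a floor, the least worst-case envy is exactly $M/(4d)$ among order-preserving rules, and is of order $Md^{-3/2}$ if only equal treatment of equals is required.
\end{abstract}

\section{Introduction}

In a \emph{claims problem}, an estate must be divided among agents who together claim more than is available. The two best-known solutions have different virtues. The \emph{Constrained Equal Awards (CEA) rule} selects the most equal feasible division. The \emph{proportional rule} is decentralizable: all that an agent needs to know about the other claims is their total. For the same reason, no coalition can gain by rearranging its claims while keeping that total fixed.

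\citet{BEKM} combine the two in the \emph{P--CEA rule}, which pays each claim up to a floor $L$ and divides the rest proportionally. They show that restricted forms of decentralizability and non-manipulability survive. In fact their rule needs only two aggregates, the total claim and the cost of the floor. A failed bank offers a familiar parallel: insured balances are paid in full, and uninsured balances share pro rata.

A second aggregate thus buys some equality. Could it buy more if it were chosen differently? What would a third buy, or a tenth? Many compromises between the two benchmarks have been proposed, but we know of no result saying that one of them obtains as much equality as possible for the decentralizability it gives up. This paper computes that trade-off exactly. The optimal rules turn out to be repeated applications of the P--CEA construction, with brackets like those of a tax schedule.

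\subsection{Overview of Our Results}

Call a rule \emph{$d$-decentralizable} if each award is determined by the agent's own claim, the estate, and $d$ continuous functions of the claims vector. These functions need not be additive, symmetric, or smooth, and they may vary with the population. Equivalently, there are $d$ such numbers that an auditor can monitor so that no coalition profits from an undetected change of claims. Throughout, claims are at most $M$, the floor $L<M$ is affordable and guaranteed, and populations are of arbitrary size.

Our main result, Theorem~\ref{th:main}, concerns \emph{compromise rules}, under which a larger claim receives a weakly larger award but a weakly smaller fraction of itself. Fix a tolerance for shortfalls from CEA, which may be absolute, relative, or a mixture of the two. If any $d$-decentralizable compromise rule meets it, then so does a \emph{layered rule} using $d$ aggregates. A layered rule cuts all claims at common thresholds and pays the layers from the bottom up, each proportionally. The competing rule need not be consistent, continuous, or monotone in the estate. For $L>0$ this gives the exact guarantee stated in the abstract. When $M/L=100$, for example, securing $90\%$ of CEA's Lorenz curve takes exactly $13$ aggregates.

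Our second result is a characterization. For $L>0$, the layered rule with geometric thresholds is the only optimal compromise rule that is continuous, anonymous, and consistent and satisfies composition down (Theorem~\ref{th:char}). We also show that, for $L=0$, the proportional rule is the only continuous, anonymous, consistent, and homogeneous rule that is decentralizable by any finite number of aggregates.

Finally, we ask whether the restriction to orderly rules matters. It does. For $L=0$, the least worst-case envy of an order-preserving $d$-decentralizable rule is $M/(4d)$. Among rules that merely treat equals equally, it is of order $Md^{-3/2}$ (Theorem~\ref{th:free}).

\subsection{Relevant Literature}

The model is due to \citet{ONeill} and is surveyed by \citet{Thomson19}. No advantageous reallocation originates with \citet{Moulin85}. With three or more agents, it characterizes the proportional rule, as does decentralizability through the total claim \citep{Moulin02}. \citet{JMS} extend this theory to vector-valued characteristics. The closest work is \citet{BEKM}, from which we take the floor axiom, the two-stage construction, and the idea of weakening decentralizability to make room for equality. In these papers the relevant aggregates are specified in advance. We fix only their number.

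Other compromises between the benchmarks are studied by \citet{GP} and \citet{Thomson15a,Thomson15b}. \citet{Schlegel} classifies the consistent rules satisfying both composition axioms and finds among them a family joining CEA to the proportional rule. The layered rules are not new as objects, since they belong to the generalized equal-sacrifice family of \citet{CMT}. Our contribution is their optimality. \citet{Ertemel} compares rules by another administrative cost, that of verifying individual claims.

Measuring information by dimension follows \citet{MR}, and approximate Lorenz domination is studied by \citet{GM}. Proposition~\ref{pr:rank} is a counterpart of the Pitman--Koopman--Darmois theorem \citep[see][]{BNP} and of exact aggregation in demand theory \citep{Lau}. Lower bounds through the Borsuk--Ulam theorem are standard in approximation theory \citep{Pinkus,DHM}. The exponent $3/2$ is known there for the Kolmogorov widths of the functions $q\mapsto\min\{q,y\}$, from work of Ismagilov and Gluskin on Sobolev classes \citep[see][]{Pinkus}. Section~5 adapts those methods to division rules.

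\subsection{Structure of the Paper}

Section~2 sets out the model, defines the layered rules, and bounds their distance from CEA. Section~3 states the axioms and proves optimality. Section~4 gives the characterizations. Section~5 drops order preservation, and Section~6 concludes.

\section{Model}

A population $N$ is any non-empty finite subset of $\mathbb N$. A \emph{claims problem} is a pair $(\bc,e)$ with $\bc\in\R_+^N$ and $0\le e\le c_N=\sum_ic_i$. A \emph{rule} $\varphi$ assigns to each problem a vector of awards with $0\le\varphi_i(\bc,e)\le c_i$ and $\sum_i\varphi_i(\bc,e)=e$. For $y\ge0$, write
\[
\bc^y=(\min\{c_i,y\})_{i\in N},\qquad C_y(\bc)=\sum_{i\in N}\min\{c_i,y\}.
\]
Fix a floor $L$ and a cap $M$ with $0\le L<M<\infty$. Let $\D$ be the set of problems, over all populations, in which every claim is at most $M$ and $e\ge C_L(\bc)$.

The next three properties are required only on $\D$. Write $x=\varphi(\bc,e)$.

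\smallskip
\noindent\textbf{Equal Treatment of Equals.} If $c_i=c_j$, then $x_i=x_j$.

\noindent\textbf{Order Preservation.} If $c_i\le c_j$, then $x_i\le x_j$ and $c_i-x_i\le c_j-x_j$.

\noindent\textbf{Compromise.} If $0<c_i\le c_j$, then $x_i\le x_j$ and $x_i/c_i\ge x_j/c_j$.
\smallskip

A \emph{compromise rule} is one with the last property: it treats each pair of agents in a way that lies between equal and proportional division. Each of the three properties implies the one before it.

\subsection{Benchmark Rules}

The proportional rule is $P(\bc,e)=(e/c_N)\bc$, with $P(\mathbf 0,0)=\mathbf 0$. The CEA rule is $CEA(\bc,e)=\bc^\lambda$, where $C_\lambda(\bc)=e$. On $\D$, the P--CEA rule is
\[
\psi^L(\bc,e)=\bc^L+P\big(\bc-\bc^L,\,e-C_L(\bc)\big).
\]
All three are compromise rules. So are the $\alpha_{\min}$ rule of \citet{GP} and every weighted average of compromise rules, even with weights that depend on the problem.

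\subsection{A Family of Layered Rules}

\begin{definition}[Layered Rules]
Let $L=a_0<a_1<\dots<a_k=M$. For $(\bc,e)\in\D$, the \emph{$k$-layer rule} with these thresholds selects
\[
\Psi^{\mathbf a}(\bc,e)=(1-\theta)\,\bc^{a_{j-1}}+\theta\,\bc^{a_j},
\]
where $j\in\{1,\dots,k\}$ and $\theta\in[0,1]$ are chosen so that the awards sum to $e$. For $L>0$, the rule is \emph{geometric} if $a_j=L(M/L)^{j/k}$.
\end{definition}

The vectors on the right trace a continuous non-decreasing path from $\bc^L$ to $\bc$, so the awards exist and are unique. To extend the rule beyond $\D$, use CEA when $e<C_L(\bc)$ and replace $a_k$ by $\infty$. The one-layer rule is $\psi^L$.

Under $\Psi^{\mathbf a}$, awards are a concave non-decreasing function of claims that vanishes at zero. Hence it is a compromise rule.

\begin{example}
Let $L=10$ and $M=90$. The geometric two-layer rule has thresholds $10,30,90$. For $\bc=(10,20,50,90)$ and $e=70$, the floor costs $40$. The next layer would cost $50$, so it is paid at the rate $\theta=0.6$. Table~\ref{tab:ex} compares the outcome with the benchmarks.
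\end{example}

\begin{table}[ht]
\centering
\caption{Awards for claims $(10,20,50,90)$ and estate $70$}\label{tab:ex}
\smallskip
\begin{tabular}{lcccc}
\toprule
Rule & Agent 1 & Agent 2 & Agent 3 & Agent 4\\
\midrule
Proportional & 4.12 & 8.24 & 20.59 & 37.06\\
P--CEA (one layer) & 10 & 12.31 & 19.23 & 28.46\\
Two layers & 10 & 16 & 22 & 22\\
CEA & 10 & 20 & 20 & 20\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Inequality Comparisons}

A \emph{tolerance} is a non-decreasing function $\varepsilon:[0,M]\to\R_+$ such that $\varepsilon(y)/y$ is non-increasing on $(0,M]$. Non-negative constants, non-negative multiples of $y$, and their sums are examples.

Write $y_i=CEA_i(\bc,e)$. A rule \emph{meets $\varepsilon$ individually} if $\varphi_i(\bc,e)\ge y_i-\varepsilon(y_i)$ for every problem in $\D$ and every $i$. It \emph{meets $\varepsilon$ in the Lorenz sense} if, for every problem in $\D$, with agents numbered by increasing claims,
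\[
\sum_{i=1}^m\varphi_i(\bc,e)\ \ge\ \sum_{i=1}^m\big(y_i-\varepsilon(y_i)\big)\qquad\text{for all }m.
\]
The second requirement is the weaker one. When it holds for $\varepsilon(y)=(1-\alpha)y$, we say that the rule has \emph{Lorenz guarantee} $\alpha$. The $m$ smallest claimants then always receive at least the fraction $\alpha$ of what CEA would give them.

For $a<b$, put
\[
p_{a,b}(y)=\frac{(y-a)(b-y)}{b-a}.
\]
Given $\varepsilon$, call $[a,b]$ \emph{narrow} if $p_{a,b}\le\varepsilon$ on $[a,b]$. Subintervals of a narrow interval are narrow. Elementary calculus gives
\begin{equation}\label{eq:max}
\max_{y\in[a,b]}p_{a,b}(y)=\frac{b-a}{4},\qquad
\max_{y\in[a,b]}\frac{p_{a,b}(y)}{y}=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\quad(a>0),
\end{equation}
with the maxima attained at $(a+b)/2$ and at $\sqrt{ab}$, respectively.

\begin{proposition}\label{pr:upper}
Suppose that every layer $[a_{j-1},a_j]$ is narrow. Let $(\bc,e)\in\D$ and $x=\Psi^{\mathbf a}(\bc,e)$. Then $x_i\ge y-\varepsilon(y)$ for $y=CEA_i(\bc,e)$, and also for $y=\min\{c_i,x_l\}$ with any $l\in N$.
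\end{proposition}

\begin{proof}
Write $x=(1-\theta)\bc^a+\theta\bc^b$, where $[a,b]$ is a layer, and let $z=(1-\theta)a+\theta b$. Then $x\le\bc^z$. Hence $e\le C_z(\bc)$ and $CEA(\bc,e)\le\bc^z$. In both cases, therefore, $y\le\min\{c_i,z\}$.

If $y\le a$, then $x_i\ge\min\{c_i,a\}\ge y$. Otherwise $c_i\ge y>a$ and $\theta\ge(y-a)/(b-a)$, so
\[
x_i=a+\theta(\min\{c_i,b\}-a)\ge a+\frac{(y-a)^2}{b-a}=y-p_{a,b}(y)\ge y-\varepsilon(y).\qedhere
\]
\end{proof}

\section{Axioms and Optimality}

The first axiom is taken from \citet{BEKM}. It is vacuous when $L=0$.

\begin{axiom}[Sustainable Lower Bound on Awards, $SLBA_L$]
For each $(\bc,e)\in\D$, $\varphi(\bc,e)\ge\bc^L$.
\end{axiom}

\begin{axiom}[$d$-Decentralizability, $DEC_d$]
For each population $N$ there is a continuous \emph{summary} $T:[0,M]^N\to\R^d$ with the following property. If $(\bc,e),(\bc',e)\in\D$, $T(\bc)=T(\bc')$, and $c_i=c_i'$, then $\varphi_i(\bc,e)=\varphi_i(\bc',e)$.
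\end{axiom}

\begin{remark}
The property of $T$ is equivalent to a form of no advantageous reallocation: within $\D$, a coalition that changes its claims without changing $T$ cannot change its total award. Indeed, under $DEC_d$ the outsiders' awards are unchanged, and so is what remains for the coalition. For the converse, take the coalition $N\setminus\{i\}$.
\end{remark}

A $k$-layer rule satisfies $SLBA_L$ and has the summary $(C_{a_0},\dots,C_{a_k})$. Since $C_0=0$, it uses
\[
d(k)=\begin{cases}k+1&\text{if }L>0,\\ k&\text{if }L=0\end{cases}
\]
aggregates. Our main result says that no compromise rule makes better use of that many.

\begin{theorem}\label{th:main}
Let $k\ge1$ and let $\varepsilon$ be a tolerance. The following are equivalent.
\begin{enumerate}
\item[(i)] Some compromise rule satisfies $SLBA_L$ and $DEC_{d(k)}$ and meets $\varepsilon$ in the Lorenz sense.
\item[(ii)] The interval $[L,M]$ can be divided into $k$ narrow intervals.
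\item[(iii)] Some $k$-layer rule meets $\varepsilon$ individually.
\end{enumerate}
If $\varepsilon$ is constant, ``compromise rule'' may be replaced by ``order-preserving rule'' in (i).
\end{theorem}

The proof uses three lemmas. The first shows that a summary with $d$ coordinates forces the awards to any $d+1$ claims to satisfy approximately a linear relation, the same one at every estate. The second chooses these claims. The third shows that such a relation forces a large shortfall.

Let $Q\subset(0,M]$ be finite and let $K$ be a positive integer. A \emph{test population} has two kinds of agents. For each $q\in Q$ there are $K$ \emph{variable agents}. Given $s\in[0,1]^Q$, the $l$-th of them claims
\[
q\cdot\min\big\{1,\max\{0,Ks_q-l+1\}\big\},\qquad l=1,\dots,K.
\]
Thus their claims rise from $0$ to $q$, one at a time, as $s_q$ increases. The other agents are \emph{fixed}: their claims lie in $[0,M]$, do not depend on $s$, and include each $q\in Q$ at least once. The resulting claims vector $\bc(s)$ is continuous in $s$.

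\begin{lemma}\label{le:twins}
Let $\varphi$ satisfy equal treatment of equals and $DEC_d$, with summary $T$ on a test population.
\begin{enumerate}
\item[(a)] Suppose that $T(\bc(s))=T(\bc(s'))$ and $(\bc(s),e),(\bc(s'),e)\in\D$. Then each claim $q\in Q$ receives the same award $x(q)$ in both problems, and
\[
\Big|\sum_{q\in Q}(s_q-s'_q)\,x(q)\Big|\le\frac{2|Q|M}{K}.
\]
\item[(b)] If $|Q|=d+1$, there are $s,s'$ with $T(\bc(s))=T(\bc(s'))$ and $\|s-s'\|_\infty=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every fixed agent receives the same award in both problems. With equal treatment of equals, this gives the first assertion. By budget balance, the variable agents also receive the same total in both problems. Among those associated with $q$, exactly $\lfloor Ks_q\rfloor$ claim $q$, at most one has a claim in $(0,q)$, and the rest claim nothing. Their total award is therefore within $M$ of $Ks_qx(q)$. The same holds for $s'$. Sum over $q$ and subtract.

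(b) The boundary of the cube $[0,1]^{d+1}$ is a $d$-sphere with antipodal map $s\mapsto\mathbf 1-s$. By the Borsuk--Ulam theorem, the continuous map $s\mapsto T(\bc(s))\in\R^d$ takes the same value at some boundary point $s$ and at $s'=\mathbf 1-s$. Some coordinate of $s$ is $0$ or $1$, so $\|s-s'\|_\infty=1$.
\end{proof}

A \emph{marked partition} is a sequence $L=b_0<t_1<b_1<\dots<t_k<b_k=M$ with
\begin{equation}\label{eq:marks}
\sqrt{b_{j-1}b_j}\ \le\ t_j\ \le\ \tfrac12(b_{j-1}+b_j),\qquad j=1,\dots,k.
\end{equation}
For such a sequence put $p_j=p_{b_{j-1},b_j}(t_j)$, $t_0=L$, $t_{k+1}=M$, and $Q=\{t_0,\dots,t_{k+1}\}\setminus\{0\}$. Note that $|Q|=d(k)+1$.

\begin{lemma}\label{le:marks}
If $[L,M]$ cannot be divided into $k$ narrow intervals, there is a marked partition with $\varepsilon(t_j)<p_j$ for $j=1,\dots,k$. If $\varepsilon$ is constant, each $t_j$ can be taken to be the midpoint of $[b_{j-1},b_j]$.
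\end{lemma}

\begin{proof}
Count single points as narrow. Let $Z_m$ be the set of $a\in[L,M]$ such that $[a,M]$ is a union of $m$ consecutive narrow intervals. Limits of narrow intervals are narrow, so $Z_m$ is closed. It contains $M$. Since narrow intervals can be subdivided, the hypothesis says that $L\notin Z_k$.

We claim that if $a\notin Z_m$, then $[a,M]$ can be divided into $m$ intervals none of which is narrow. This is clear for $m=1$. For $m\ge2$, let $a^*$ be the largest point with $[a,a^*]$ narrow. Then $a^*\notin Z_{m-1}$, so some $b\in(a^*,M)$ also lies outside $Z_{m-1}$. The interval $[a,b]$ is not narrow, and induction applies to $[b,M]$.

Apply the claim with $a=L$ and $m=k$, and let $[a,b]$ now be one of the resulting intervals. Some $y\in(a,b)$ has $\varepsilon(y)<p_{a,b}(y)$. If $y>(a+b)/2$, or if $\varepsilon$ is constant, the midpoint satisfies the same inequality, because it maximizes $p_{a,b}$ and has no larger tolerance. If $y<\sqrt{ab}$, then $\sqrt{ab}$ satisfies it, because that point maximizes $p_{a,b}(y)/y$ and $\varepsilon(y)/y$ is non-increasing.
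\end{proof}

\begin{lemma}\label{le:key}
Fix a marked partition. Let $\mu\in\R^Q$ be non-zero, with $\sum_q\mu_q\min\{q,L\}=\sum_q\mu_qq=0$. For $j=1,\dots,k$, let $x^j:Q\to\R$ be non-decreasing and satisfy
\[
\min\{q,L\}\le x^j(q)\le q,\qquad x^j(M)=t_j,\qquad\sum_q\mu_qx^j(q)=0.
\]
Put $\delta_j=t_j-x^j(t_j)$.
\begin{enumerate}
\item[(a)] If each $x^j(q)/q$ is non-increasing in $q$, then $\delta_j\ge p_j$ for some $j$.
\item[(b)] The same conclusion holds if each $q-x^j(q)$ is non-decreasing and each $t_j$ is a midpoint.
\item[(c)] In case (a), suppose also that $t_j=\sqrt{b_{j-1}b_j}$ and $\delta_j\le p_j$ for all $j$. Then $\delta_j=p_j$ and $x^j(t_{j-1})=t_{j-1}$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\mu_i$ for $\mu_{t_i}$, with $\mu_0=0$ if $L=0$. Define $H(y)=\sum_i\mu_i\min\{t_i,y\}$. Then $H(t_0)=H(t_{k+1})=0$, and for $i=0,\dots,k$,
\[
H(y)=A_i+h_iy\ \text{ on }[t_i,t_{i+1}],\qquad A_i=\sum_{l\le i}\mu_lt_l,\quad h_i=\sum_{l>i}\mu_l.
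\]

\emph{Step 1: weights.} Set $w_0=1$, and define $W_j$ and $w_j$ for $j=1,\dots,k$ by
\[
W_j=w_{j-1}(t_j-b_{j-1})=w_j(b_j-t_j).
\]
Set $W_0=W_{k+1}=0$. Then
\begin{equation}\label{eq:p}
p_j=\frac{W_j}{w_{j-1}+w_j}.
\end{equation}
The upper bound in \eqref{eq:marks} gives $w_j\le w_{j-1}$. The lower bound gives $t_j(b_{j-1}+b_j)\ge2b_{j-1}b_j$, which is equivalent to $w_jb_j\ge w_{j-1}b_{j-1}$.

\emph{Step 2: normalization.} If $H$ vanished at $t_1,\dots,t_k$, every $h_i$ would be zero. Then $\mu_1=\dots=\mu_{k+1}=0$ and $\mu_0L=H(L)=0$, so $\mu=0$. We may therefore scale $\mu$ so that $\max_{1\le j\le k}|H(t_j)|/W_j=1$. Call $j$ \emph{extremal} if it attains this maximum.

For $i=0,\dots,k$ we have $W_i=w_i(b_i-t_i)$ and $W_{i+1}=w_i(t_{i+1}-b_i)$. Solving for the slope and the intercept of $H$ on $[t_i,t_{i+1}]$ gives
\begin{equation}\label{eq:bounds}
|h_i|\le\frac{|H(t_i)|+|H(t_{i+1})|}{t_{i+1}-t_i}\le w_i,\qquad
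|A_i|\le\frac{t_{i+1}|H(t_i)|+t_i|H(t_{i+1})|}{t_{i+1}-t_i}\le w_ib_i.
\end{equation}

\emph{Step 3: part (a).} Let $j$ be extremal. Write $x_i=x^j(t_i)$ and $r_i=x_i/t_i$, with $x_0=L$ and $r_0=1$. Summation by parts yields
\begin{align*}
\sum_{i\le j}\mu_ix_i&=r_jA_j+\sum_{i=0}^{j-1}(r_i-r_{i+1})A_i,\\
\sum_{i>j}\mu_ix_i&=x_jh_j+\sum_{i=j}^{k}(x_{i+1}-x_i)h_i.
\end{align*}
The left sides add up to zero, and $r_jA_j+x_jh_j=r_jH(t_j)$. The coefficients $r_i-r_{i+1}$ are non-negative with sum $\delta_j/t_j$. The coefficients $x_{i+1}-x_i$ are non-negative with sum $\delta_j$. By \eqref{eq:bounds} and the monotonicity in Step 1,
\begin{equation}\label{eq:chain}
\begin{aligned}
\Big(1-\frac{\delta_j}{t_j}\Big)W_j
&\le\sum_{i=0}^{j-1}(r_i-r_{i+1})|A_i|+\sum_{i=j}^k(x_{i+1}-x_i)|h_i|\\
&\le\frac{\delta_j}{t_j}\,w_{j-1}b_{j-1}+\delta_jw_j.
\end{aligned}
\end{equation}
Since $W_j+w_{j-1}b_{j-1}=w_{j-1}t_j$, this rearranges to $W_j\le\delta_j(w_{j-1}+w_j)$. By \eqref{eq:p}, $\delta_j\ge p_j$.

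\emph{Step 4: part (b).} Now every $w_i$ equals $1$. Let $j$ be extremal, and put $D_i=\min\{t_i,t_j\}-x_i$. This sequence rises from $D_0=0$ to $D_j=\delta_j$ and then falls to $D_{k+1}=0$. Hence
\[
W_j=|H(t_j)|=\Big|\sum_i\mu_iD_i\Big|=\Big|\sum_{i=0}^kh_i(D_{i+1}-D_i)\Big|\le2\delta_j,
\]
and again $\delta_j\ge p_j$.

\emph{Step 5: part (c).} Here $w_j/w_{j-1}=\sqrt{b_{j-1}/b_j}$. So $w_i$ is strictly decreasing and $w_ib_i$ is strictly increasing. If $j$ is extremal, then $\delta_j=p_j>0$, and \eqref{eq:chain} holds with equality. The first sum in \eqref{eq:chain} must then put all its weight on $i=j-1$, and the second on $i=j$. Thus
\[
r_{j-1}=1,\qquad|A_{j-1}|=w_{j-1}b_{j-1},\qquad|h_j|=w_j.
\]
By \eqref{eq:bounds}, the last two equalities force $|H(t_{j\pm1})|=W_{j\pm1}$. So the neighbors of $j$ in $\{1,\dots,k\}$ are extremal. It follows that every $j$ is extremal, which proves (c).
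\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Proposition~\ref{pr:upper} shows that (ii) implies (iii). Since a $k$-layer rule is a compromise rule satisfying both axioms, (iii) implies (i).

Suppose that $\varphi$ is as in (i) and that (ii) fails. Take the marked partition of Lemma~\ref{le:marks}. For each $K$, form the test population that has $K^{i+1}$ fixed agents with claim $t_i$ for every $t_i\in Q$. Lemma~\ref{le:twins}(b) gives $\bc=\bc(s)$ and $\bc'=\bc(s')$ with the same summary, where $\mu^K=s-s'$ has $\|\mu^K\|_\infty=1$. Consider the estates
\[
e_0=\max\{C_L(\bc),C_L(\bc')\},\qquad e_j=C_{t_j}(\bc)\ \ (1\le j\le k),\qquad e_{k+1}=\min\{c_N,c'_N\}.
\]
There are $K^{k+2}$ fixed agents with claim $M$ and only $O(K^{k+1})$ other agents. Hence $e_j/K^{k+2}\to t_j$ for $j=0,\dots,k+1$. For large $K$, then, $e_0<e_1<\dots<e_{k+1}$, and all the problems $(\bc,e_j)$ and $(\bc',e_j)$ lie in $\D$. Let $x^{j,K}(q)$ be the award to a claim $q\in Q$ at $e_j$. By Lemma~\ref{le:twins}(a), it is the same in both problems, and
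\[
\sum_q\mu^K_q\,x^{j,K}(q)\longrightarrow0,\qquad j=0,\dots,k+1.
\]

At $e_0$, the floor exhausts the estate in one of the two problems, so $x^{0,K}(q)=\min\{q,L\}$. At $e_{k+1}$, all claims are paid in one of them, so $x^{k+1,K}(q)=q$.

Let $1\le j\le k$. Budget balance gives $x^{j,K}(M)\to t_j$. In $(\bc,e_j)$, CEA pays in full every claim of at most $t_j$. The agents with such claims are the $K^{j+1}$ fixed agents with claim $t_j$, together with $O(K^j)$ others. Apply the Lorenz inequality to this group and divide by $K^{j+1}$ to obtain
\[
\liminf_{K\to\infty}x^{j,K}(t_j)\ge t_j-\varepsilon(t_j).
\]

Pass to a subsequence along which $\mu^K\to\mu\ne0$ and $x^{j,K}\to x^j$ for every $j$. The floor, claim-boundedness, and the compromise inequalities are preserved in the limit. So Lemma~\ref{le:key}(a) applies, and $\delta_j\ge p_j$ for some $j$. But $\delta_j\le\varepsilon(t_j)<p_j$ for all $j$, a contradiction.

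If $\varepsilon$ is constant and $\varphi$ is only order-preserving, take midpoints in Lemma~\ref{le:marks} and use Lemma~\ref{le:key}(b).
\end{proof}

\begin{corollary}\label{co:values}
Let $k\ge1$, and consider rules satisfying $SLBA_L$ and $DEC_{d(k)}$.
\begin{enumerate}
\item[(a)] If $L>0$, the largest Lorenz guarantee of a compromise rule is
\[
\alpha_k=\frac{2}{1+(M/L)^{1/(2k)}}.
\]
The geometric $k$-layer rule gives every agent at least $\alpha_k$ times her CEA award.
\item[(b)] The smallest constant tolerance that an order-preserving rule can meet, in either sense, is $(M-L)/(4k)$. It is met by the rule with $k$ layers of equal length.
\end{enumerate}
For $k=1$, the P--CEA rule attains both optima.
\end{corollary}

\begin{proof}
By \eqref{eq:max}, $[a,b]$ is narrow for $\varepsilon(y)=(1-\alpha)y$ exactly when $\alpha\le2/(1+\sqrt{b/a})$. It is narrow for a constant $\varepsilon$ exactly when $b-a\le4\varepsilon$. Geometric thresholds minimize the largest ratio $b/a$, and equal spacing minimizes the largest length.
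\end{proof}

\begin{table}[ht]
\centering
\caption{The best Lorenz guarantee of a compromise rule when $M/L=100$}
\smallskip
\begin{tabular}{lcccccc}
\toprule
Number of aggregates & 2 & 3 & 5 & 9 & 12 & 13\\
\midrule
Guarantee & 0.182 & 0.481 & 0.720 & 0.857 & 0.896 & 0.904\\
\bottomrule
\end{tabular}
\end{table}

In particular, CEA satisfies $DEC_d$ for no $d$.

\begin{remark}
The summary in $DEC_d$ describes the claims and does not depend on the estate. Some restriction of this kind is needed, since otherwise one could announce the CEA level $\lambda$ itself. However, Theorem~\ref{th:main} remains true for summaries that depend on $e$, provided they are additive: $T_e(\bc)=\sum_ig_{i,e}(c_i)$ with each $g_{i,e}$ continuous.

To see this, fix $e=K^{k+2}$ in the proof, and replace the fixed agents with claim $M$ by a reserve of $\lceil e/\min Q\rceil$ agents. By additivity, $s$ and $s'$ can be chosen so that the summaries agree whatever the reserve claims. Raise the reserve's claims from $0$ to $M$ one at a time. For large $K$ and each $j$ with $t_j>0$, the quantity $e_j$ moves continuously from below $e$ to at least $e$. Stop when $e_j=e$. At that point $(1+o(1))e/t_j$ agents claim $M$, and $O(K^{k+1})$ other agents have positive claims. So both problems lie in $\D$. Agents with zero claims receive nothing, and they enter the Lorenz inequality only through $\varepsilon(0)$. The remaining steps are therefore unchanged if $\varepsilon(0)=0$, or if the tolerance in (i) is met individually. We assert the extension only in these two cases, which cover the Lorenz guarantee $\alpha_k$ and the individual form of Corollary~\ref{co:values}(b).
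\end{remark}

\section{Axiomatic Characterizations}

We now add standard axioms, imposed on all problems. \emph{Continuity} and \emph{anonymity} have their usual meanings. \emph{Consistency} requires that if $x=\varphi(\bc,e)$ and $\emptyset\ne S\subseteq N$, then $\varphi(\bc|_S,\sum_{i\in S}x_i)=x|_S$. \emph{Composition down} requires $\varphi(\varphi(\bc,e),e')=\varphi(\bc,e')$ for $e'\le e$. \emph{Homogeneity} requires $\varphi(s\bc,se)=s\varphi(\bc,e)$ for $s>0$.

By the theorem of \citet{Young}, a rule is continuous, anonymous, and consistent if and only if it is a \emph{Young rule}. This means that there is a continuous $f:\R_+\times[0,1]\to\R_+$, non-decreasing in its second argument, with $f(q,0)=0$ and $f(q,1)=q$, such that $\varphi_i(\bc,e)=f(c_i,\beta)$ whenever $\sum_if(c_i,\beta)=e$.

We call the functions $f(\cdot,\beta)$ \emph{schedules}. Any two schedules are pointwise comparable, and a pointwise limit of schedules is a schedule. We also use the following fact.
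\begin{itemize}
\item[($*$)] If $(g(c_i))_{i}=\varphi(\bc,\sum_ig(c_i))$ for every claims vector $\bc$, then $g$ is a schedule.
\end{itemize}
Indeed, the compact sets $\{\beta:f(q,\beta)=g(q)\}$, for $q\ge0$, then have the finite intersection property.

A layered rule is a Young rule. Its schedules are $\min\{q,y\}$ for $y\le L$, followed by $(1-\theta)\min\{q,a_{j-1}\}+\theta\min\{q,a_j\}$. Composing two schedules from the same layer multiplies their values of $\theta$. Composing any other two gives the smaller one. So the schedules are closed under composition, and the rule satisfies composition down.

Call a schedule \emph{active} if it is at least $\min\{\cdot,L\}$ on $[0,M]$. Let $V$ be the linear span of the active schedules, viewed as functions on $[0,M]$.

\begin{proposition}\label{pr:rank}
Let $\varphi$ be a Young rule satisfying $SLBA_L$. Then some schedule equals $\min\{\cdot,L\}$ on $[0,M]$. For $d\ge1$, the rule satisfies $DEC_d$ if and only if $\dim V\le d$.
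\end{proposition}

\begin{proof}
Let $\beta_L$ be the least parameter of an active schedule. Suppose that $f(q,\beta_L)>\min\{q,L\}$ for some $q\le M$. Then $\beta_L>0$. The strict inequality persists at a slightly smaller $\beta$, at which $f(q',\beta)<\min\{q',L\}$ for some $q'\le M$. Take one agent with claim $q'$, many agents with claim $q$, and the estate that $f(\cdot,\beta)$ distributes. This problem lies in $\D$ and violates $SLBA_L$. This proves the first assertion. It follows that every problem in $\D$ is solved by an active schedule.

If $g_1,\dots,g_d$ span $V$, the $d$ totals $\sum_ig_l(c_i)$ determine $\sum_if(c_i,\beta)$ for every $\beta\ge\beta_L$. Together with $e$, they determine a schedule that solves the problem. So $DEC_d$ holds.

Conversely, suppose that $DEC_d$ holds and $\dim V>d$. Choose $\beta_0,\dots,\beta_d\ge\beta_L$ and a set $Q\subset(0,M]$ of $d+1$ points such that the matrix $(f(q,\beta_j))_{q,j}$ is non-singular. Some $q\in Q$ exceeds $L$, since otherwise all columns would be equal. Hence $\sigma(\beta)=\sum_{q\in Q}f(q,\beta)$ satisfies $\sigma(\beta_L)<\sigma(1)$. By monotonicity, the column at $\beta$ is a Lipschitz function of $\sigma(\beta)$. After a small change in the columns, we may therefore assume that $\sigma(\beta_L)<\sigma(\beta_j)<\sigma(1)$ for all $j$.

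Take $K^2$ fixed agents at each $q\in Q$, and take $s,s'$ from Lemma~\ref{le:twins}(b). The estate $\sum_if(c_i(s),\beta_j)$ equals $K^2\sigma(\beta_j)+O(K)$. For large $K$, it gives problems in $\D$ with both $\bc(s)$ and $\bc(s')$. Lemma~\ref{le:twins}(a) yields $\sum_q(s_q-s'_q)f(q,\beta_j)=O(1/K)$ for every $j$. As $\|s-s'\|_\infty=1$, this contradicts non-singularity.
\end{proof}

\begin{theorem}\label{th:char}
Let $L>0$, and let $\varphi$ be continuous, anonymous, and consistent.
\begin{enumerate}
\item[(a)] The rule satisfies $SLBA_L$ and $DEC_2$ if and only if it coincides on $\D$ with the P--CEA rule $\psi^L$.
\item[(b)] Suppose that $\varphi$ also satisfies composition down, and let $k\ge1$. Then $\varphi$ is a compromise rule satisfying $SLBA_L$ and $DEC_{k+1}$ with the optimal Lorenz guarantee $\alpha_k$ if and only if it coincides on $\D$ with the geometric $k$-layer rule.
\end{enumerate}
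\end{theorem}

\begin{proof}
We have already seen that the named rules have the stated properties. We prove uniqueness.

(a) By Proposition~\ref{pr:rank}, $V$ is spanned by $\min\{q,L\}$ and $q$. An active schedule lies between these two functions, so it equals $(1-\theta)\min\{q,L\}+\theta q$ on $[0,M]$ for some $\theta\in[0,1]$. Hence $\varphi=\psi^L$ on $\D$.

(b) \emph{Step 1: the guarantee for schedules.} Let $g$ be active. Applying the compromise property to two-agent problems shows that $g$ is non-decreasing and $g(q)/q$ is non-increasing on $(0,M]$. Let $y=g(M)$. Take one agent with claim $y$, $n$ agents with claim $M$, and the estate $g(y)+ny$. The first agent's CEA award tends to $y$ as $n\to\infty$. The Lorenz guarantee therefore gives
\begin{equation}\label{eq:guar}
g(y)\ge\alpha_ky\qquad\text{for }y=g(M).
\end{equation}

\emph{Step 2: the equality case.} Take the marked partition with $b_j=L(M/L)^{j/k}$ and $t_j=\sqrt{b_{j-1}b_j}$. By \eqref{eq:max}, $p_j=(1-\alpha_k)t_j$. Since $\dim V\le k+1<|Q|$, some non-zero $\mu\in\R^Q$ satisfies $\sum_q\mu_qg(q)=0$ for all $g\in V$. This includes $\min\{q,L\}$ and $q$. By continuity, for each $j$ there is an active schedule $g_j$ with $g_j(M)=t_j$. By \eqref{eq:guar}, Lemma~\ref{le:key}(c) applies to these schedules. Thus
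\[
g_j(t_{j-1})=t_{j-1}\qquad\text{and}\qquad g_j(t_j)<t_j.
\]

\emph{Step 3: the thresholds.} By composition down and ($*$), a composition of schedules is a schedule. For $2\le j\le k$, the iterates of $g_j$ therefore decrease pointwise to a schedule $u$. On $[0,M]$ it is continuous and non-decreasing. Continuity of $g_j$ gives $g_j\circ u=u$, and hence $u\circ u=u$. So $u$ is the identity on $[0,u(M)]$, and $u=\min\{\cdot,u(M)\}$ on $[0,M]$. Put $a_{j-1}=u(M)$. By Step 2,
\[
t_{j-1}=u(t_{j-1})\le a_{j-1}\le g_j(g_j(M))<t_j.
\]
With $a_0=L$ and $a_k=M$, we obtain $a_0<\dots<a_k$ such that each $\min\{\cdot,a_j\}$ agrees on $[0,M]$ with an active schedule. These $k+1$ functions are linearly independent, so they span $V$.

\emph{Step 4: the layers.} Fix $j$ and $\theta\in[0,1]$. By continuity, some schedule $g$ between $\min\{\cdot,a_{j-1}\}$ and $\min\{\cdot,a_j\}$ has $g(a_j)=(1-\theta)a_{j-1}+\theta a_j$. It is the identity on $[0,a_{j-1}]$. Being in $V$, it is affine on $[a_{j-1},a_j]$. Hence, for $q\le M$,
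\[
g(\min\{q,a_j\})=(1-\theta)\min\{q,a_{j-1}\}+\theta\min\{q,a_j\}.
\]
The left side is a composition of schedules, and thus a schedule. So $\varphi=\Psi^{\mathbf a}$ on $\D$.

Finally, for $y\in[a_{j-1},a_j]$, the layered schedule that pays $y$ on the claim $M$ pays $y-p_{a_{j-1},a_j}(y)$ on the claim $y$. By \eqref{eq:guar} and \eqref{eq:max}, $a_j/a_{j-1}\le(M/L)^{1/k}$ for all $j$. The product of these ratios is $M/L$, so the thresholds are geometric.
\end{proof}

Layered rules rely on thresholds stated in units of the resource. Among Young rules, some such dependence on scale cannot be avoided.

\begin{corollary}
Let $L=0$. A continuous, anonymous, consistent, and homogeneous rule satisfies $DEC_d$ for some finite $d$ if and only if it is the proportional rule.
\end{corollary}

\begin{proof}
The proportional rule satisfies $DEC_1$. Conversely, by homogeneity and ($*$), if $g$ is a schedule then so is $q\mapsto g(sq)/s$. By Proposition~\ref{pr:rank}, the schedules thus span a space of dimension at most $d$ on every interval $[0,sM]$, and hence on $\R_+$.

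Fix a schedule $g$ and let $\rho(v)=g(\exp v)/\exp v\in[0,1]$. The translates of $\rho$ are pointwise comparable and span a space of dimension at most $d$. One of the inequalities $\rho(\cdot+1/m!)\ge\rho$ and $\rho(\cdot+1/m!)\le\rho$ holds for infinitely many $m$. It then holds for all positive rational shifts, so $\rho$ is monotone by continuity. Hence $\Delta(v)=\rho(v+1)-\rho(v)$ tends to $0$ as $v\to\pm\infty$.

If $\Delta(v_0)\ne0$, the matrix $\big(\Delta(v_0+(i-j)R)\big)_{i,j=0}^d$ is non-singular for large $R$. This gives $d+1$ independent translates of $\Delta$, which is impossible. So $\Delta=0$ and $\rho$ is constant. Every schedule is therefore linear.
\end{proof}

\section{Beyond Order Preservation}

In this section $L=0$. The \emph{envy} of a rule is the supremum of
\[
\min\{c_i,\varphi_l(\bc,e)\}-\varphi_i(\bc,e)
\]
over all problems in $\D$ and all agents $i,l$. It is the most that an agent could gain by taking another's award, capped at her own claim.

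A rule with envy $\eta$ meets the constant tolerance $\eta$ individually. Indeed, if its awards differ from CEA's, some agent receives more than $\lambda$, and so each agent $i$ receives at least $\min\{c_i,\lambda\}-\eta$. By Corollary~\ref{co:values}(b) and Proposition~\ref{pr:upper}, the least envy of an order-preserving rule satisfying $DEC_d$ is therefore exactly $M/(4d)$. For large $d$, rules that violate order preservation do better.

\begin{theorem}\label{th:free}
Let $L=0$. There are absolute constants $\kappa_1,\kappa_2>0$ such that, for all $d\ge1$, the infimum of envy over rules satisfying equal treatment of equals and $DEC_d$ lies between $\kappa_1Md^{-3/2}$ and $\kappa_2Md^{-3/2}$.
\end{theorem}

The lower bound uses the waist theorem \citep{Gromov,Memarian}. It states that every continuous map $S^n\to\R^d$, with $d\le n$, has a fiber whose $r$-neighborhood has, for every $r>0$, at least the volume of the $r$-neighborhood of a great subsphere $S^{n-d}$.

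\begin{proof}
By rescaling, assume that $M=1$.

\emph{Upper bound.} For $j\ge0$ and $1\le l\le2^j$, let $\Lambda_{jl}$ be the symmetric tent of height one on the $l$-th dyadic interval of length $2^{-j}$. Parseval's identity in the Haar basis, applied to the indicators of $[0,q]$ and $[0,y]$, gives
\[
\min\{q,y\}=qy+\sum_{j\ge0}2^{-j-2}\sum_l\Lambda_{jl}(q)\Lambda_{jl}(y),\qquad q,y\in[0,1].
\]
Fix an integer $J\ge1$. Keep $qy$ and the levels $j<2J$, which involve $4^J$ functions of $q$. Discard the levels $j\ge3J$, at a cost of at most $8^{-J}/2$.

We compress each level $j=2J+r$, $0\le r<J$, using a standard family of almost orthogonal vectors \citep[see][]{DeVore}. Choose a prime $\pi$ with $2^{J-r/2}\le\pi\le2^{J-r/2+1}$. Since $\pi^6\ge2^j$, the indices $l$ can be assigned distinct polynomials of degree at most $5$ over $\mathbb F_\pi$. Let $v_l\in\R^{\pi^2}$ be the indicator of the graph of the $l$-th polynomial, scaled to unit length. Then $0\le\langle v_l,v_{l'}\rangle\le5/\pi$ for $l\ne l'$. Replace $\sum_l\Lambda_{jl}(q)\Lambda_{jl}(y)$ by
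\[
\Big\langle\sum_l\Lambda_{jl}(q)v_l,\ \sum_l\Lambda_{jl}(y)v_l\Big\rangle.
\]
At most one tent of level $j$ is non-zero at any point, so the change is at most $5/\pi$. This level thus contributes an error of at most $\frac54\,8^{-J}2^{-r/2}$, and it involves $\pi^2\le4^{J+1}2^{-r}$ functions of $q$.

Summing over the levels gives a continuous function $R(q,y)$ within $\eta=5\cdot8^{-J}$ of $\min\{q,y\}$. All the functions $R(\cdot,y)$ lie in one space of continuous functions of dimension at most $9\cdot4^J$. Let $\chi:\R_+\to[0,1]$ be continuous, equal to $0$ on $[0,2\eta]$ and to $1$ on $[3\eta,\infty)$. Define
\[
f(q,y)=\begin{cases}\chi(q)\chi(y)\,(R(q,y)-\eta),&0\le y\le1,\\ (2-y)f(q,1)+(y-1)q,&1<y\le2.\end{cases}
\]
Then $f$ is continuous, $f(q,0)=0$, $f(q,2)=q$, and
\[
\max\{0,\min\{q,y\}-3\eta\}\le f(q,y)\le\min\{q,y\}.
\]
Award $f(c_i,y)$ to agent $i$, where $y$ is the least value at which these amounts sum to $e$. This rule treats equals equally and has envy at most $3\eta=15\cdot8^{-J}$. The functions $f(\cdot,y)$ span a space of dimension at most $9\cdot4^J+2$, and the totals of a basis form a summary. For $d\ge38$, take the largest $J$ with $9\cdot4^J+2\le d$. For smaller $d$, use the proportional rule.

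\emph{Lower bound.} Put $m=2d+2$ and $\eta=(128m)^{-1/2}(m+1)^{-1}$. Suppose that a rule satisfies the two axioms and has envy less than $\eta$. Let $Q=\{i/(m+1):1\le i\le m\}$. Form the test population with one fixed agent at each $q\in Q$ and $K^2$ fixed agents with claim $1$. For $u$ in the unit sphere $S^{m-1}\subset\R^Q$, take $s=(\mathbf 1+u)/2$.

For $q,y\in Q$, let $X_{qy}(u)$ be the award to the claim $q$ in the problem $(\bc(s),K^2y)$. By budget balance, the award $z$ to the claim $1$ is $y+O(1/K)$, uniformly in $u$. The envy bound, applied in both directions, places $X_{qy}(u)$ within the rule's envy of $\min\{q,z\}$. So for large $K$, every entry of $X(u)$ is within $\eta$ of the corresponding entry of $G=(\min\{q,y\})_{q,y\in Q}$.

The inverse of $G$ is $m+1$ times a tridiagonal matrix whose absolute row sums are at most $4$. Hence all singular values of $G$ are at least $\gamma=1/(4(m+1))$. The squared Frobenius norm of $X(u)-G$ is at most $m^2\eta^2=(m/2)(\gamma/2)^2$. So at least $m/2=d+1$ singular values of $X(u)-G$ are at most $\gamma/2$. It follows that $X(u)$ has at least $d+1$ singular values of size $\gamma/2$ or more.

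Now consider any non-empty fiber of the map $u\mapsto T(\bc(s))$. By Lemma~\ref{le:twins}(a), $X(u)$ is constant on it, and $\|X^\top(u-u')\|_\infty\le4m/K$ for any two of its points. The projection of the fiber onto some $(d+1)$-dimensional subspace therefore has diameter $O(1/K)$, with a constant depending only on $d$. Since $d+1\le m-2$, the uniform measure on $S^{m-1}$ projects to a measure with bounded density on that subspace. So the $(1/K)$-neighborhood of every fiber has volume $O(K^{-d-1})$. By the waist theorem, one of these neighborhoods has volume at least a constant times $K^{-d}$. For large $K$ this is a contradiction.
\end{proof}

\section{Conclusion}

For bounded claims and an affordable floor, the trade-off between equality and decentralizability has an exact solution within the class of compromise rules. Each additional aggregate is best spent on one more layer, divided proportionally. The P--CEA rule is the first step of this construction, and no compromise rule with the same floor and two aggregates offers a better guarantee. Relative guarantees call for geometric thresholds, and absolute guarantees for equally spaced ones.

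Our bounds are worst cases over populations of all sizes, and they concern exact decentralizability. The frontier for a population of a given size remains open, as does the frontier when awards need only be predicted approximately. We also do not know whether the constant $\alpha_k$ remains optimal among all order-preserving rules for small $k$.

\end{document}
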